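# The Cost of Reproducing Sorting in Optimal Estimation of Two-Way Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Ho, and Schorfheide (2025) show that an empirical Bayes estimator of two-way effects attains an oracle compound loss, and they use its estimates to measure assortative matching. We show that their guarantee cannot be extended to this use. We consider connected graphs of bounded degree that satisfy a trace condition implied by their assumptions, and i.i.d. errors of known variance. On every such sequence of graphs, with Gaussian errors, no estimator both attains the oracle loss for the full vector of effects and reproduces the covariance of matched effects. We derive the exact asymptotic trade-off under Gaussian priors. For arbitrary effects of bounded mean square, the worst-case cost of reproducing the covariance is a factor of two in loss. A new estimator achieves this factor with four error moments, and two-period networks rule out every smaller factor. With Gaussian errors, the same factor suffices to reproduce the entire joint distribution of matched effects.

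JEL CLASSIFICATION: C11, C13, C23, C55

KEY WORDS: Assortative Matching, Compound Loss, Constrained Empirical Bayes, Limited Mobility Bias, Lower Bounds, Two-Way Fixed Effects.

## 1 Introduction

Estimates of the two-way model of Abowd, Kramarz, and Margolis (1999) serve two purposes. They evaluate individual teachers or firms, and their joint distribution describes who is matched with whom. Under limited mobility least squares (LS) does poorly at both. Its estimates are noisy, and their covariance across matches is biased downward.

Cheng, Ho, and Schorfheide (2025), henceforth CHS, address the first problem. They tune an empirical Bayes (EB) estimator by an unbiased risk estimate (URE) and prove that it attains the compound loss of an oracle. Their theory does not cover nonlinear functions of the effects, but they conclude from simulations that the estimates also recover sorting. In their application, the student-teacher correlation moves from −0.28 under LS to 0.12 under EB. This paper asks whether their estimator, or any other, can serve both purposes.

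Our first contribution is a lower bound. For every graph sequence covered by the CHS theorem for the full vector of effects, we find the smallest loss compatible with a given error in the covariance of matched effects, under Gaussian priors and errors. If the effects are independent Gaussian draws unrelated to the graph, every optimal estimator reports positive sorting. The same holds for the CHS estimator tuned to the teacher effects alone, which is the version in their main simulations. Optimal shrinkage thus replaces the usual limited mobility bias with a bias of the opposite sign.

Our second contribution is to determine how severe the conflict can be. We construct two-period networks on which teacher quality and mean class ability are uncorrelated, or negatively correlated, while every optimal estimator reports a correlation arbitrarily close to one. Under the CHS prior with sorting parameter $\phi$, getting the covariance right multiplies the optimal loss by at most $3/2+|\phi|/(1+|\phi|)$. This constant is sharp for $\phi\le0$. Without a prior, no factor below two can be guaranteed.

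Third, we give an estimator that meets these bounds. The covariance computed from its estimates is exactly unbiased and is consistent. For all effects of bounded mean square and i.i.d. errors with four moments, its loss is asymptotically at most twice the oracle loss. When the CHS Gaussian model is correct, it attains the lower bound for the given graph without knowing the hyperparameters. With Gaussian errors, a second estimator reproduces the whole joint distribution of matched effects within the same factor of two.

Andrews, Gill, Schank, and Upward (2008) derive and correct the bias of the LS covariance. Kline, Saggio, and Sølvsten (2020) allow for heteroskedasticity; see also Bonhomme et al. (2023) and Bonhomme and Denis (2024). These corrections deliver moments. We ask for unit-level estimates that have those moments.

It is classical that posterior means have the wrong second moments, and Louis (1984) and Ghosh (1992) propose constrained Bayes estimators in response. With a known prior, a posterior draw has the right distribution at twice the Bayes risk (Blau and Michaeli, 2018). Freirich, Michaeli, and Meir (2021) derive the full Bayesian trade-off. They observe that the factor two is tight when part of the signal is recovered perfectly and the rest not at all, a mechanism that our examples use. The closest work is Jaffe, Ignatiadis, and Sen (2025), who construct moment- and distribution-constrained EB estimators for latent variables drawn independently from an unknown distribution.

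Our upper bounds require no distribution for the effects. They hold for each fixed vector, which may depend on the graph in any way, and they compare realized losses. Posterior sampling is unavailable in that setting, and the triangle inequality gives only a factor of four for projection onto a constraint set. Our lower bounds show that a single moment already forces the full factor of two.

Section 2 sets out the model. Section 3 contains the lower bounds and examples, and Section 4 the estimators. Section 5 concludes. All proofs are in the Appendix.

## 2 Two-Way Effects and Sorting

Student $i\le r$ is matched with teacher $j(i,t)\le c$ in period $t\le T$, and

$$y_{it}=\alpha_i+\beta_{j(i,t)}+u_{it},\qquad\text{or}\qquad Y=B\theta+U.$$

Here $B=[B_1,B_2]$ is the non-random matrix of student and teacher indicators, $\theta=(\alpha',\beta')'\in\mathbb R^n$, and $n=r+c$. We normalize $\mathbf 1_c'\beta=0$. The matrix $\mathcal R$ imposes this by subtracting the mean of $\beta$ from each $\beta_j$ and adding it to each $\alpha_i$.

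Let $L=B'B$, $D=\operatorname{diag}(L)$, and $\mathcal A=D^{-1/2}LD^{-1/2}-I$, with upper right block $\mathcal A_{12}$. The match counts form $N=B_1'B_2$, and teacher $j$ has $d_j$ observations. With $L^\dagger$ the Moore-Penrose inverse and $L^-=\mathcal RL^\dagger\mathcal R'$, the LS estimator is $\hat\theta^{\rm ls}=L^-B'Y$.

For vectors in $\mathbb R^n$ write $\langle x,y\rangle=x'y/n$ and $|x|^2=\langle x,x\rangle$. The compound loss is $|\tilde\theta-\theta|^2$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Limits are taken as $n\to\infty$, and $M$ is a generic constant that does not depend on $n$.

**Assumption 2.1 (Errors).** *The $u_{it}$ are i.i.d. with mean zero, known variance $\sigma^2>0$, and $\mathbb Eu_{it}^4\le M$.*

**Assumption 2.2 (Graph).** *The bipartite graph of matches is connected, $T$ is fixed, $\max_jd_j\le M$, and $\operatorname{tr}[(L^\dagger)^2]\le Mn$.*

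CHS assume that all but finitely many eigenvalues of $L$ are bounded away from zero, and that $\sqrt n$ times the smallest positive one diverges (their Assumptions 4.3 and 4.5). These conditions imply our trace bound.

**The CHS estimator.** The hyperparameter $\lambda=(\mu,\lambda_a,\lambda_b,\phi)$ ranges over $\mathcal J=[-\bar\mu,\bar\mu]\times(0,\infty)^2\times[-\bar\phi,\bar\phi]$, where $\bar\phi<1$. Put

$$v=\begin{bmatrix}\mu\mathbf 1_r\\0\end{bmatrix},\quad \Lambda=\begin{bmatrix}\lambda_aI_r&0\\0&\lambda_bI_c\end{bmatrix},\quad \Lambda^*=\Lambda^{1/2}(I-\phi\mathcal A)\Lambda^{1/2},\quad H=(L+\Lambda^*)^{-1}.$$

The prior $\mathcal N(v,\sigma^2\Lambda^{*-1})$ leads to the normalized posterior mean

$$\hat\theta(\lambda)=v+S_1(\hat\theta^{\rm ls}-v),\qquad S_1=\mathcal RHL.$$

The estimator $\hat\theta^{\rm ure}$ uses a $\lambda$ that minimizes $|\hat\theta(\lambda)-\hat\theta^{\rm ls}|^2+2\sigma^2\operatorname{tr}(S_1L^-)/n$ over $\mathcal J$, up to $o(1)$. The oracle loss is

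$$\ell^{\rm ol}=\inf_{\lambda\in\mathcal J}|\hat\theta(\lambda)-\theta|^2.$$

Zero is a limit of estimators in the class, so $\ell^{\rm ol}\le|\theta|^2$.

**Sorting.** Let $C(\theta)$ be the sample covariance of $(\alpha_i,\beta_{j(i,t)})$ over the $rT$ observations. Then

$$C(\theta)=\langle\theta,Q\theta\rangle,\qquad Q=\frac{n}{2rT}\begin{bmatrix}0&\tilde N\\\tilde N'&0\end{bmatrix},\qquad \tilde N=\Big(I_r-\frac1r\mathbf 1_r\mathbf 1_r'\Big)N.$$

The spectrum of $Q$ is symmetric about zero. Write $q=\|Q\|$.

We call a sequence of normalized parameters *bounded* if $\sup_n|\theta|<\infty$. Estimators may be nonlinear or randomized.

**Definition 1 ($\kappa$-Optimality).** *An estimator $\tilde\theta$ is $\kappa$-optimal if $|\tilde\theta-\theta|^2\le\kappa\,\ell^{\rm ol}+o_p(1)$ along every bounded sequence.*

**Definition 2 (Sorting Consistency).** *An estimator $\tilde\theta$ is sorting-consistent if $C(\tilde\theta)-C(\theta)\to_p0$ along every bounded sequence.*

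Theorem 4.2 of CHS states that $\hat\theta^{\rm ure}$ is 1-optimal. Lemma A.1 recovers this under our assumptions.

## 3 The Cost of Reproducing Sorting

Throughout this section the errors are $\mathcal N(0,\sigma^2)$.

### 3.1 The Frontier between Loss and Sorting

Let $\mathbb P_\Sigma$ be the model in which $\theta=\mathcal R\vartheta$ and $\vartheta\sim\mathcal N(v,\Sigma)$ independently of $U$, with $\mu$ fixed and $\|\Sigma\|\le M$. Write $\mathbb P_\lambda$ for the CHS case $\Sigma=\sigma^2\Lambda^{*-1}$ with $\lambda$ fixed. Let $\theta^B$ be the posterior mean of $\theta$, let $\Omega$ be the posterior covariance of $\vartheta$, and let $K=\Sigma-\Omega$. Under $\mathbb P_\lambda$ we have $\theta^B=\hat\theta(\lambda)$ and $\Omega=\sigma^2H$. Define

$$R_n=\frac1n\operatorname{tr}\Omega,\qquad b_n=-\frac1n\operatorname{tr}(Q\Omega),$$

$$\Psi_n(\delta)=\sup_{|\nu|<1/q}\Big\{\nu(b_n-\delta)-\frac{\nu^2}{n}\operatorname{tr}\big[Q^2(I+\nu Q)^{-1}K\big]\Big\}.\tag{3.1}$$

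**Theorem 3.1 (Frontier).** *Suppose Assumption 2.2 holds.*

*(i) Under $\mathbb P_\Sigma$, every estimator with $|\tilde\theta|=O_p(1)$ satisfies*

$$|\tilde\theta-\theta|^2\ge R_n+\Psi_n\big(C(\tilde\theta)-C(\theta)\big)-o_p(1).$$

*(ii) Under $\mathbb P_\lambda$ with $\lambda\in\mathcal J$, $\ell^{\rm ol}=R_n+o_p(1)$. Every 1-optimal estimator satisfies $|\tilde\theta-\theta^B|\to_p0$ and*

$$C(\tilde\theta)-C(\theta)=b_n+o_p(1).$$

Thus $b_n$ is the sorting error shared by all optimal estimators, and $\Psi_n(0)$ is the extra loss needed to remove it. The proof shows that the bound in (i) is attained when the prior is known. Theorem 4.1 attains it under $\mathbb P_\lambda$ with $\lambda$ unknown.

### 3.2 Spurious Sorting under Random Matching

When $\phi=0$, the effects are independent draws that bear no relation to the matches. Let $p_j=\sum_iN_{ij}^2$. It equals $d_j$ if no student meets teacher $j$ twice, and $Td_j$ if none of that teacher's students moves.

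**Theorem 3.2 (Spurious Sorting).** *Suppose Assumption 2.2 holds, and consider $\mathbb P_\lambda$ with $\lambda\in\mathcal J$ and $\phi=0$. Then $C(\theta)\to_p0$, while*

$$b_n\ge\frac{\sigma^2}{rT}\sum_{j=1}^c\frac{p_j}{(T+\lambda_a)(d_j+\lambda_b)-p_j}-O(1/n),\tag{3.2}$$

*so that $\liminf b_n>0$. We have $C(\tilde\theta)=b_n+o_p(1)$ if either*

*(i) $\tilde\theta$ is 1-optimal, or*

*(ii) $\tilde\theta=\hat\theta(\hat\lambda)$, where $\hat\lambda$ minimizes, up to $o(1)$, the URE of the teacher loss $c^{-1}\sum_j(\hat\beta_j-\beta_j)^2$ over $\mathcal J$.*

**Corollary 3.1 (Impossibility).** *For every graph sequence satisfying Assumption 2.2, there is a $\kappa>1$ such that, with Gaussian errors, no estimator is both $\kappa$-optimal and sorting-consistent.*

**Example.** Suppose $\phi=0$ and $d_j=d$ for all $j$. Let $0=\rho_1<\rho_2\le\dots\le\rho_c$ be the eigenvalues of the projected teacher Laplacian $dI_c-N'N/T$. Equation (A.6) gives

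$$b_n=\frac{\sigma^2}{rT}\sum_{k=2}^c\frac{T(d-\rho_k)}{T\rho_k+d\lambda_a+T\lambda_b+\lambda_a\lambda_b}+O(1/n).$$

The bias grows as any eigenvalue falls. At $\lambda_a=\lambda_b=0$ the leading term is the bias of LS with its sign reversed.

The reference simulation of CHS has $T=2$, an average of 20 observations per teacher, $\sigma^2=0.12$, and effect variances 0.6 and 0.06. With these values and $d=20$, $b_n$ is asymptotically between 0.022 and 0.151 times the product of the two standard deviations, depending on mobility. Their designs include true sorting, so Theorem 3.2 does not apply to them directly. Still, their Table 3 shows an estimated correlation above the true one in all four designs, by 0.04 to 0.06.

### 3.3 Networks with Few Movers

Take a sequence of connected 3-regular graphs on the $c$ teachers whose adjacency matrices $A_0$ have second largest eigenvalue bounded away from 3. Such expanders exist; see Hoory, Linial, and Wigderson (2006). For a fixed odd $d\ge7$, define two networks in which every teacher has $d$ observations.

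- **Short panel.** Here $T=2$. One student moves along each edge of the expander, and each teacher also has $(d-3)/2$ students who stay.
- **Long panel.** Here $T=d$ and $r=c$. Student $i$ spends $d-3$ periods with teacher $i$ and one period with each of that teacher's three neighbors.

In both networks the positive eigenvalues of $L$ are bounded away from zero, so the CHS connectivity conditions hold.

CHS display sorting by plotting $\beta_j$ against mean class ability $\bar\alpha_j=(N'\alpha)_j/d$. Let $\varrho(\theta)$ be the correlation of these two quantities across teachers.

**Theorem 3.3 (Near-Perfect Apparent Sorting).** *Fix $\phi\in[-\bar\phi,\bar\phi]$ and $\epsilon>0$. There are a short panel and a $\lambda\in\mathcal J$ with this $\phi$ such that, for every 1-optimal estimator,*

$$\mathbb P_\lambda\big(|\varrho(\theta)-\phi|<\epsilon\ \text{ and }\ \varrho(\tilde\theta)>1-\epsilon\big)\to1.$$

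In this example the stayers reveal $\bar\alpha_j+\beta_j$ accurately, and the movers say little about how to divide it. An optimal estimator gives each side about half. The estimated pairs then lie near a rising line, although the prior is correctly specified.

**Theorem 3.4 (Worst-Case Cost).**

*(i) Suppose Assumption 2.2 holds. Under $\mathbb P_\lambda$ with $|\phi|<1$,*

$$R_n+\Psi_n(0)\le\Big(\frac32+\frac{|\phi|}{1+|\phi|}\Big)R_n.$$

*(ii) Fix $\phi\in(-1,0]$ and $\epsilon>0$. There are a long panel and a $\lambda$ with this $\phi$ such that $(R_n+\Psi_n(0))/R_n$ is within $\epsilon$ of the constant in (i) for all large $n$.*

*(iii) For every $\kappa<2$ there is a short panel on which, with Gaussian errors, no estimator is both $\kappa$-optimal and sorting-consistent.*

Under random matching the worst-case factor is therefore exactly $3/2$. Part (iii) holds for any $\bar\phi$, and its proof uses effects that are small relative to the noise. Part (ii) approaches two as $\phi\downarrow-1$ in a setting where the sums of matched effects are estimated accurately.

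## 4 Sorting-Consistent Empirical Bayes Estimation

### 4.1 An Estimator that Attains the Bounds

The target is the bias-corrected covariance of Andrews et al. (2008),

$$\hat C=C(\hat\theta^{\rm ls})-\sigma^2\operatorname{tr}(QL^-)/n.$$

If we simply moved $\hat\theta^{\rm ure}$ until its covariance equaled $\hat C$, the adjustment could reinforce its estimation error. We first rescale it in blocks, in the spirit of Beran and Dümbgen (1998), so that the error becomes orthogonal to the adjustment.

**Step 1: Directions.** Let $e_+$ and $e_-$ be eigenvectors of $Q$ for $q$ and $-q$, with $|e_\pm|=1$. Divide $[-q,q]$ into $m=\lceil\log n\rceil$ equal intervals. Let $\Pi_k$ project onto the part of the spectral subspace of $Q$ for the $k$th interval that is orthogonal to $e_\pm$. Retain $k$ if $|\Pi_k\hat\theta^{\rm ure}|\ge1/m$, and then put $e_k=\Pi_k\hat\theta^{\rm ure}/|\Pi_k\hat\theta^{\rm ure}|$.

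**Step 2: Rescaling.** With $S_1$ evaluated at the URE hyperparameter, put

$$z_\pm=\langle\hat\theta^{\rm ls},e_\pm\rangle,\qquad z_k=\langle\hat\theta^{\rm ls},e_k\rangle-\frac{\sigma^2\operatorname{tr}(\Pi_kS_1L^-)}{n\,|\Pi_k\hat\theta^{\rm ure}|}.$$

**Step 3: Constraint.** Let sums run over the retained indices and $\pm$. Set $\hat\theta^{\rm sc}=\sum_kx_ke_k$, where $x$ solves

$$\min_x\ \sum_k(x_k-z_k)^2\quad\text{subject to}\quad\sum_kC(e_k)\,x_k^2=\hat C.\tag{4.1}$$

Step 1 uses the singular value decomposition of $\tilde N$. By the proof of Lemma A.2, problem (4.1) reduces to a monotone search over one scalar. The estimator respects the normalization because $(0',\mathbf 1_c')'$ is a null vector of $Q$.

**Theorem 4.1 (Attainability).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) $C(\hat\theta^{\rm sc})=\hat C$, which is unbiased for $C(\theta)$. The estimator $\hat\theta^{\rm sc}$ is sorting-consistent and 2-optimal.*

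*(ii) Under $\mathbb P_\lambda$ with $\lambda\in\mathcal J$,*

$$|\hat\theta^{\rm sc}-\theta|^2=R_n+\Psi_n(0)+o_p(1).$$

*If $\hat C$ in (4.1) is replaced by $\hat C+\delta$ for a fixed $\delta$, the loss is $R_n+\Psi_n(\delta)+o_p(1)$.*

With Theorem 3.4(iii), this shows that two is the smallest factor that a sorting-consistent estimator can guarantee over all graph sequences satisfying Assumption 2.2. By part (ii), the estimator pays less whenever the graph and a correct CHS prior permit.

### 4.2 The Joint Distribution of Matched Effects

Researchers also report variances, correlations, and scatter plots. In the worst case these cost no more than the covariance.

**Theorem 4.2 (Joint Distribution).** *Suppose Assumption 2.2 holds and the errors are $\mathcal N(0,\sigma^2)$. Let $Q_1,\dots,Q_J$ be a fixed number of given symmetric matrices of bounded norm. There is a randomized 2-optimal estimator such that, along every bounded sequence,*

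$$\langle\tilde\theta,Q_h\tilde\theta\rangle-\langle\theta,Q_h\theta\rangle\to_p0\quad\text{for }h=1,\dots,J,$$

*and, for every bounded continuous $f:\mathbb R^2\to\mathbb R$,*

$$\frac1{rT}\sum_{i,t}\big[f(\tilde\alpha_i,\tilde\beta_{j(i,t)})-f(\alpha_i,\beta_{j(i,t)})\big]\to_p0.$$

The estimator splits the data into two independent noisy copies. The first yields a confidence set and a short list of its points, one of which has at most about twice the oracle loss. The second selects from the list. This is an existence result, and we do not claim that the list can be computed efficiently.

## 5 Conclusion

Oracle-optimal estimates of two-way effects cannot also be relied on to measure sorting. We have found the exact trade-off under Gaussian priors and shown that, for arbitrary bounded effects, its worst-case cost is a factor of two. These results leave the CHS optimality theorem intact, and they do not imply that sorting is absent from the North Carolina data. They do imply that a positive correlation between shrunken estimates is not by itself evidence of sorting. Our analysis is asymptotic and assumes homoskedastic errors of known variance and no estimated covariate coefficients.

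## Appendix A: Proofs of Main Results

### A.1 Preliminary Results

We use four facts throughout, and we set $\operatorname{sgn}(0)=1$.

**Normalization.** The matrix $\mathcal R-I$ has rank one and bounded norm. We have $B\mathcal R=B$. Also $\mathcal R=\mathcal RL^\dagger L$, because $\mathcal R$ annihilates the null vector $(\mathbf 1_r',-\mathbf 1_c')'$ of $L$. The matrix $Q$ annihilates vectors that are constant on each side, so $Q\mathcal R=Q$ and $Qv=0$.

**Size of $q$.** Assumption 2.2 gives $c\le rT\le Mc$, $\|\tilde N\|\le\|N\|\le M$, and $\|\tilde N\|_F^2\ge rT-M$. Hence $1/M\le q\le M$ for large $n$.

**The LS error.** The error $\xi=\hat\theta^{\rm ls}-\theta=L^-B'U$ has covariance $\sigma^2L^-$. Assumption 2.2 gives $\|L^-\|\le\|L^-\|_F\le M\sqrt n$ and $\operatorname{tr}L^-\le Mn$. For a non-random vector $x$ and matrix $X$,

$$\operatorname{Var}\langle\xi,x\rangle\le M|x|^2n^{-1/2},\qquad \operatorname{Var}\langle\xi,X\xi\rangle\le M\|X\|^2n^{-1}.\tag{A.1}$$

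The second bound uses $\operatorname{Var}(U'AU)\le M\|A\|_F^2$ and $\|BL^-XL^-B'\|_F^2=\operatorname{tr}(XL^-X'L^-)\le\|X\|^2\|L^-\|_F^2$.

**From fixed to random effects.** Convergence in probability along every bounded sequence is uniform on each set $\{|\theta|\le M\}$, since otherwise one could select a violating sequence. It therefore holds under $\mathbb P_\Sigma$, where $|\theta|=O_p(1)$.

For a non-random matrix $\Pi$ with $\|\Pi\|\le1$, define

$$\mathcal D_\Pi(\lambda)=\langle\xi,\Pi\hat\theta(\lambda)\rangle-\sigma^2\operatorname{tr}(\Pi S_1L^-)/n.$$

The next lemma is a version of the uniform convergence result of CHS, with a rate.

**Lemma A.1.** *Under Assumptions 2.1 and 2.2, $\sup_{\mathcal J}\|HL\|\le M$. Along bounded sequences, $\mathbb E\sup_{\mathcal J}|\mathcal D_\Pi(\lambda)|\le Mn^{-1/15}$, with $M$ independent of $\Pi$. In particular, $\hat\theta^{\rm ure}$ is 1-optimal.*

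*Proof.* Each unit has between one and $M$ observations, and $x'Lx=\sum_{i,t}(x_{a,i}+x_{b,j(i,t)})^2$. Hence $x'x\le M(x'Lx+x_a'x_a)$, and likewise with $x_b$. Let $\bar\lambda=\max(\lambda_a,\lambda_b)$. Since $\|\mathcal A\|\le1$, we have $\Lambda^*\succeq(1-\bar\phi)\Lambda$, and therefore

$$L+\Lambda^*\succeq M^{-1}\big(\min(1,\bar\lambda)I+\Lambda\big).\tag{A.2}$$

We cover the matrices $S_1$ by balls of radius $M\epsilon$, where $\epsilon=n^{-1/15}$.

Suppose $\bar\lambda\ge1$. Put $E_1=(I+\Lambda)^{-1/2}$ and $E_2=\Lambda^{1/2}E_1$. Then

$$H=E_1\big[E_1LE_1+E_2(I-\phi\mathcal A)E_2\big]^{-1}E_1,$$

and the bracket is at least $I/M$ by (A.2). So $H$ is bounded and Lipschitz in five bounded scalars: $\phi$ and the diagonal values of $E_1$ and $E_2$. This region needs $M\epsilon^{-5}$ balls.

Suppose $\bar\lambda\le1$. Then $\|H\|\le M/\bar\lambda$, so $HL=I-H\Lambda^*$ is bounded. For two hyperparameters with $\bar\lambda\in[a/2,a]$,

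$$\|(H-\tilde H)L\|=\|H(\tilde\Lambda^*-\Lambda^*)\tilde HL\|\le M\|\tilde\Lambda^*-\Lambda^*\|/a.$$

The matrix $\Lambda^*/a$ is a combination of three fixed bounded matrices with bounded coefficients, so each such range needs $M\epsilon^{-3}$ balls. If $\bar\lambda\le\epsilon/\sqrt n$, then $\mathcal R-S_1=\mathcal RL^\dagger(LH)\Lambda^*$ has norm at most $M\epsilon$, and one ball suffices. This leaves $O(\log n)$ dyadic ranges, so $M\epsilon^{-5}$ balls suffice in total.

For fixed $\lambda$, $\mathcal D_\Pi(\lambda)$ has mean zero and variance at most $Mn^{-1/2}$ by (A.1). It is affine in $\mu$, so only $\mu=\pm\bar\mu$ matter. Within a ball it varies by at most $M\epsilon(1+|\xi|^2)$, and $\mathbb E|\xi|^2\le M$. Thus

$$\mathbb E\sup_{\mathcal J}|\mathcal D_\Pi|\le M\epsilon+M(\epsilon^{-5}n^{-1/2})^{1/2}\le Mn^{-1/15}.$$

Finally, the URE criterion minus the loss equals $-2\mathcal D_I(\lambda)$ plus terms free of $\lambda$. This gives 1-optimality. ∎

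Let $\Delta(z,\gamma)=\min\{|x-z|:C(x)=\gamma\}$. Part (b) below is the standard duality for one quadratic constraint (Moré, 1993).

**Lemma A.2.** *(a) Any $x$ can be moved along $e_+$ or $e_-$, by a distance of at most $\sqrt{|a|/q}$, so that $C(x)$ changes by a prescribed amount $a$.*

*(b) $\Delta^2(z,\gamma)=\sup_{|\nu|<1/q}g(\nu)$, where $g$ is the concave function*

$$g(\nu)=\nu\,(C(z)-\gamma)-\nu^2\langle z,Q^2(I+\nu Q)^{-1}z\rangle.$$

*Proof.* (a) For $a\ge0$, replace the coefficient $x_+$ on $e_+$ by $\operatorname{sgn}(x_+)(x_+^2+a/q)^{1/2}$. For $a<0$, use $e_-$.

(b) The minimum over $x$ of $|x-z|^2+\nu(C(x)-\gamma)$ is attained at $x_\nu=(I+\nu Q)^{-1}z$ and equals $g(\nu)$. Hence $g$ is concave, $g\le\Delta^2$, and $g'(\nu)=C(x_\nu)-\gamma$. If $g'$ has a zero, the corresponding $x_\nu$ is feasible and equality follows.

Otherwise suppose $g'>0$ throughout; the other case is symmetric. Then $z$ is orthogonal to the eigenspace of $-q$, since otherwise $C(x_\nu)\to-\infty$ as $\nu\uparrow1/q$. So $x_\nu$ converges to some $x^*\perp e_-$ with $C(x^*)\ge\gamma$. The point $x^*+((C(x^*)-\gamma)/q)^{1/2}e_-$ is feasible, and its squared distance from $z$ is $\lim_{\nu\uparrow1/q}g(\nu)$. ∎

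### A.2 Proofs of the Lower Bounds

*Proof of Theorem 3.1.* The vector $\theta-\theta^B$ is $\mathcal N(0,\mathcal R\Omega\mathcal R')$ and is independent of the data and of any randomization. Its covariance has bounded norm. Hence $|\theta-\theta^B|^2=R_n+o_p(1)$, and $\langle\tilde\theta-\theta^B,\theta-\theta^B\rangle$ has conditional mean zero and conditional variance at most $M|\tilde\theta-\theta^B|^2/n$. It follows that

$$|\tilde\theta-\theta|^2=R_n+|\tilde\theta-\theta^B|^2+o_p(1).\tag{A.3}$$

We have $\theta^B\sim\mathcal N(v,\mathcal RK\mathcal R')$. Since $Q\mathcal R=Q$ and $Qv=0$, Chebyshev's inequality gives

$$C(\theta)=\frac{\operatorname{tr}(Q\Sigma)}{n}+o_p(1),\qquad C(\theta^B)-C(\theta)=b_n+o_p(1).\tag{A.4}$$

Apply Lemma A.2(b) with $z=\theta^B$ and $\gamma=C(\theta)+\delta$. Let $\bar g(\nu)$ be the expression in braces in (3.1), and fix $\eta\in(0,1)$. On $|\nu|q\le1-\eta$, the difference $g-\bar g$ is free of $\delta$, is pointwise $o_p(1)$ by Chebyshev's inequality, and has Lipschitz constant $O_p(1)$. It is therefore uniformly $o_p(1)$.

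Both functions are concave and vanish at zero. The supremum of each over the restricted range is thus at least $1-\eta$ times its full supremum. For bounded $\delta$, $\sup g=\Delta^2=O_p(1)$ by Lemma A.2(a). Letting $\eta\downarrow0$ yields

$$\Delta^2(\theta^B,C(\theta)+\delta)=\Psi_n(\delta)+o_p(1)\quad\text{uniformly over bounded }\delta.\tag{A.5}$$

Since $|\tilde\theta-\theta^B|\ge\Delta(\theta^B,C(\tilde\theta))$, (A.3) and (A.5) prove (i). They also show that the point nearest to $\theta^B$ with covariance $\operatorname{tr}(Q\Sigma)/n+\delta$ attains the bound.

For (ii), $\theta^B$ belongs to the class, so $\ell^{\rm ol}\le R_n+o_p(1)$. Applying (A.3) to the 1-optimal estimator $\hat\theta^{\rm ure}$ gives the reverse inequality. Any $\kappa$-optimal estimator has $|\tilde\theta|=O_p(1)$, because $\ell^{\rm ol}\le|\theta|^2$. For $\kappa=1$, (A.3) forces $|\tilde\theta-\theta^B|\to_p0$, and (A.4) completes the proof. ∎

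*Proof of Theorem 3.2.* Here $\Sigma$ is diagonal, so $\operatorname{tr}(Q\Sigma)=0$ and $C(\theta)\to_p0$. Put $h=T+\lambda_a$, $D_b=\operatorname{diag}(d_j+\lambda_b)$, and $G=D_b^{-1/2}N'ND_b^{-1/2}/h$. Block inversion gives $H_{22}=(D_b-N'N/h)^{-1}$ and $H_{12}=-NH_{22}/h$, with $0\preceq G\prec I$. The matrix $N-\tilde N$ has rank one and bounded norm, so

$$b_n=\frac{\sigma^2}{rT}\operatorname{tr}\big[G(I-G)^{-1}\big]+O(1/n).\tag{A.6}$$

By convexity of $x/(1-x)$, the trace is at least $\sum_jG_{jj}/(1-G_{jj})$. Since $G_{jj}=p_j/(h(d_j+\lambda_b))$, this proves (3.2). Claim (i) follows from Theorem 3.1(ii).

For (ii), mark quantities at the true hyperparameter with a zero, and evaluate unmarked ones at $\hat\lambda$. Let $P_b$ project onto the teacher coordinates. Lemma A.1 with $\Pi=P_b$ shows that the teacher loss at $\hat\lambda$ is at most that at $\lambda^0$ plus $o_p(1)$. The argument for (A.3), applied to these coordinates, gives

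$$|P_b(\hat\theta(\hat\lambda)-\theta^B)|^2\to_p0.\tag{A.7}$$

For fixed $\lambda$ and $\theta$, the left side has expectation at least $\sigma^2\|P_b\mathcal R(H-H_0)B'\|_F^2/n$. By (A.1) and the covering in Lemma A.1, with $\mu$ also discretized, it is within $o_p(1)$ of its expectation uniformly in $\lambda$. Write $X\approx X^*$ if $\|X-X^*\|_F^2/n\to_p0$. Multiplying by $B$ and dropping a bounded rank-one term, we obtain $P_b(H-H_0)L\approx0$.

The teacher rows of $H$ are $\Gamma^{-1}[-F'/h,\ I]$, where

$$F=N-\phi\sqrt{\lambda_a\lambda_b}\,\mathcal A_{12},\qquad \Gamma=D_b-F'F/h.$$

As $\Gamma$ is a Schur complement of $L+\Lambda^*$, we have $(1-\bar\phi)\lambda_bI\preceq\Gamma\preceq(M+\lambda_b)I$ and $\|F\|^2/h\le M+\lambda_b$. Multiply the teacher rows of $H-H_0$ by $\Gamma/(1+\lambda_b)$ to get the bounded matrix

$$X=\frac1{1+\lambda_b}\Big[\Gamma\Gamma_0^{-1}N'/h_0-F'/h,\quad I-\Gamma\Gamma_0^{-1}\Big],$$

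which satisfies $XL\approx0$. For each $\epsilon>0$, at most $1+M\epsilon^2n$ eigenvalues of $L$ lie below $\epsilon$. Hence $\|X\|_F^2\le\epsilon^{-2}\|XL\|_F^2+M(1+\epsilon^2n)$, and so $X\approx0$.

The second block of $X$ and the lower bound on $\Gamma$ give $\lambda_b=O_p(1)$ and $\Gamma\approx\Gamma_0$. The first block then gives $F/h\approx N/h_0$. Since $\|F/h\|^2\le(M+\lambda_b)/h$ and $\|N\|_F^2\ge rT$, also $h=O_p(1)$. Therefore

$$0\approx\Gamma-\Gamma_0\approx(\lambda_b-\lambda_b^0)I-(h-h_0)N'N/h_0^2.$$

By connectedness, at least $c-1$ off-diagonal entries of $N'N$ are one or larger. So $h\to_ph_0$, and then $\lambda_b\to_p\lambda_b^0$. Now $F\approx N$ and $\|\mathcal A_{12}\|_F^2\ge n/M$ give $\phi\to_p0$.

It remains to handle $\mu$. The student rows of the normal equations now give

$$\hat\alpha(\hat\lambda)=(B_1'Y-N\hat\beta(\hat\lambda))/h_0+\text{a constant vector},$$

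up to a term of vanishing mean square. The same identity holds exactly for $\theta^B$. By (A.7), $\hat\theta(\hat\lambda)$ and $\theta^B$ differ by a constant shift of $\alpha$ and a term of norm $o_p(1)$. The shift does not affect $C$, so (A.4) proves (ii). ∎

*Proof of Corollary 3.1.* Use $\mathbb P_\lambda$ with $\lambda=(0,1,1,0)$. By (3.1), $\Psi_n(0)\ge\nu b_n-M\nu^2$ for $0\le\nu\le1/(2q)$. Hence $\liminf\Psi_n(0)>0$ by Theorem 3.2, while $R_n\le\sigma^2$. The function $\Psi_n$ is Lipschitz with constant $1/q$. By Theorem 3.1, an estimator with both properties would force $R_n+\Psi_n(0)\le\kappa R_n+o(1)$. This fails for $\kappa$ close to one. ∎

### A.3 Proofs for the Networks with Few Movers

In the short panel $N'N=(2d-3)I+A_0$. In the long panel $N=(d-3)I+A_0$. In both, the singular values of $\mathcal A_{12}=N/\sqrt{Td}$ satisfy

$$1=s_1>s_2\ge\dots\ge s_c\ge1-6/d,$$

and $s_2$ is bounded away from one for fixed $d$. The eigenvalues of $D^{-1/2}LD^{-1/2}$ are $1\pm s_k$ and possibly 1, which verifies the connectivity claim. Let $(\mathbf a_k,\mathbf b_k)$ be the singular vectors. The first pair is constant.

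Set $\mu=0$ and $\Lambda=\tau D$ with $\tau=d^{-1/2}$. Then $D^{1/2}\Sigma D^{1/2}=(\sigma^2/\tau)f_\Sigma(\mathcal A)$ and $D^{1/2}\Omega D^{1/2}=(\sigma^2/\tau)f_\Omega(\mathcal A)$, where

$$f_\Sigma(x)=\frac1{1-\phi x},\qquad f_\Omega(x)=\frac{\tau}{1+x+\tau(1-\phi x)}.$$

Write $S_\pm=1/(1\mp\phi)$. Since $1-s_k=o(\tau)$ as $d\to\infty$, we have, uniformly in $k$ and $c$,

$$f_\Sigma(\pm s_k)\to S_\pm,\qquad f_\Omega(s_k)\to0,\qquad f_\Omega(-s_k)\to S_-.\tag{A.8}$$

In each proof we fix a large $d$ before letting $n\to\infty$.

*Proof of Theorem 3.3.* For $k\ge2$ put $X_k=\sqrt T\,\mathbf a_k'\alpha$ and $Z_k=\sqrt d\,\mathbf b_k'\beta$. These coordinates are unaffected by $\mathcal R$, and

$$\varrho(\theta)=\frac{\sum_{k\ge2}s_kX_kZ_k}{\big(\sum_{k\ge2}s_k^2X_k^2\ \sum_{k\ge2}Z_k^2\big)^{1/2}}.$$

The variables $(X_k\pm Z_k)/\sqrt2$ are independent centered Gaussians with variances $(\sigma^2/\tau)f_\Sigma(\pm s_k)$. For $\theta^B$ the same holds with $f_\Sigma-f_\Omega$ in place of $f_\Sigma$.

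By (A.8) and the law of large numbers, for large $d$ the following hold with probability tending to one: $\varrho(\theta)$ is within $\epsilon$ of $(S_+-S_-)/(S_++S_-)=\phi$, and $\varrho(\theta^B)>1-\epsilon/2$. The two sample variances in $\varrho(\theta^B)$ are bounded away from zero in probability. Theorem 3.1(ii) therefore gives $\varrho(\tilde\theta)-\varrho(\theta^B)\to_p0$. ∎

*Proof of Theorem 3.4.* (i) On any graph, the nonzero eigenvalues of $Q$ come in pairs $\pm q_k$. Their eigenvectors are $w_\pm=(\mathbf a',\pm\mathbf b')'/\sqrt2$, where $(\mathbf a,\mathbf b)$ is a singular pair of $\tilde N$. For one pair write $\Sigma_\pm=w_\pm'\Sigma w_\pm$, and define $\Omega_\pm$ and $K_\pm$ in the same way. We have $w_+'\Lambda^{-1}w_+=w_-'\Lambda^{-1}w_-$ and

$$\frac{\sigma^2\Lambda^{-1}}{1+|\phi|}\preceq\Sigma\preceq\frac{\sigma^2\Lambda^{-1}}{1-|\phi|}.$$

Hence $\Sigma_+\ge\pi\Sigma_-\ge\pi\Omega_-$, where $\pi=(1-|\phi|)/(1+|\phi|)$.

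Take $\nu\ge0$; the other sign is symmetric. With $x=\nu q_k\in[0,1)$ and $\delta=0$, the pair contributes to $n\bar g(\nu)$ the amount

$$\begin{aligned}
x(\Omega_--\Omega_+)-\frac{x^2K_+}{1+x}-\frac{x^2K_-}{1-x}
&\le x\Omega_--\frac{x^2}{1+x}\Sigma_+\\
&\le\Big(x-\frac{\pi x^2}{1+x}\Big)\Omega_-\le\Big(1-\frac\pi2\Big)\Omega_-.
\end{aligned}$$

The first step uses $x\ge x^2/(1+x)$, and the last uses monotonicity in $x$. Summing over pairs gives $\Psi_n(0)\le(1-\pi/2)R_n$. The stated constant equals $2-\pi/2$.

(ii) In the long panel $D=TI$, and $Q$ equals $\mathcal A$ with the eigenvalues $\pm s_1$ replaced by zero. Measure all quantities in units of $\sigma^2/(2\tau T)$, and fix $\nu\in(0,1)$. By (A.8), for large $d$ and $n$, $R_n$ is arbitrarily close to $S_-$, and $\bar g(\nu)$ at $\delta=0$ is arbitrarily close to $\nu S_--\nu^2S_+/(1+\nu)$. As $\nu\uparrow1$, the ratio of these limits tends to $1-S_+/(2S_-)$. This equals $1-\pi/2$ when $\phi\le0$.

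(iii) In the short panel, $Q$ has $c-1$ negative eigenvalues, all in $[-q,-(1-6/d)q]$. Let $P_-$ project onto their eigenvectors, and use $\mathbb P_\Sigma$ with $\mu=0$ and $\Sigma=\epsilon P_-$. Since $\|L\|\le2d$,

$$K=\Sigma B'(\sigma^2I+B\Sigma B')^{-1}B\Sigma\preceq\zeta\Sigma,\qquad \zeta=2d\epsilon/\sigma^2.$$

Evaluating (3.1) at $\nu=x/q$ with $x\in(0,1)$ gives

$$R_n+\Psi_n(0)\ge\Big[(1-\zeta)\big(1+x(1-6/d)\big)-\frac{\zeta}{1-x}\Big]\frac{\operatorname{tr}\Sigma}{n}.$$

Choose $d$ large, $x$ close to one, and then $\epsilon$ small, so that the bracket exceeds $\kappa$. We have $\ell^{\rm ol}\le|\theta|^2=\operatorname{tr}\Sigma/n+o_p(1)$, and $\operatorname{tr}\Sigma/n$ is bounded away from zero. An estimator that is $\kappa$-optimal and sorting-consistent would contradict Theorem 3.1(i). ∎

### A.4 Proof of Attainability

*Proof of Theorem 4.1.* The vectors $e_k$, including $e_\pm$, are orthonormal, and $\langle e_k,Qe_l\rangle=0$ for $k\ne l$. Hence $C(\hat\theta^{\rm sc})=\hat C$. The difference $\hat C-C(\theta)$ has mean zero and is $O_p(n^{-1/4})$ by (A.1).

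Let $V$ be the span of the $e_k$, let $\theta_V$ be the projection of $\theta$ onto $V$, and put $z=\sum_kz_ke_k$.

**Step 1: $z$ is 1-optimal.** For retained $k$,

$$z_k-\langle\theta,e_k\rangle=\mathcal D_{\Pi_k}(\lambda^{\rm ure})/|\Pi_k\hat\theta^{\rm ure}|.$$

Lemma A.1, together with (A.1) for $z_\pm$, gives

$$|z-\theta_V|=O_p(m^2n^{-1/15})=o_p(1).\tag{A.9}$$

The discarded blocks of $\hat\theta^{\rm ure}$ have total squared norm at most $1/m$. So $|\theta_V-\theta|\le|\hat\theta^{\rm ure}-\theta|+m^{-1/2}$, and $|z-\theta|^2\le\ell^{\rm ol}+o_p(1)$.

**Step 2: restriction to $V$ is harmless.** We claim that for each $x\in\mathbb R^n$ there is an $x^*\in V$ with

$$|x^*-z|\le|x-z|,\qquad |C(x^*)-C(x)|\le2q|x|^2/m.\tag{A.10}$$

Write $x=x_+e_++x_-e_-+\sum_{k\text{ retained}}\Pi_kx+x_0$. Both $C$ and the squared distance to $z$ are additive over these pieces.

Replace each retained $\Pi_kx$ by $\operatorname{sgn}(z_k)|\Pi_kx|e_k$. This does not increase the distance, and it changes $C$ by at most $(2q/m)|\Pi_kx|^2$.

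Next delete $x_0$, which lowers the squared distance by $|x_0|^2$. If $C(x_0)\ge0$, restore $C$ by replacing $x_+$ with $\operatorname{sgn}(z_+)(x_+^2+C(x_0)/q)^{1/2}$. This raises the squared distance by at most $C(x_0)/q\le|x_0|^2$. If $C(x_0)<0$, use $e_-$ instead. This proves (A.10).

**Step 3: the loss.** Consider the target $\hat C+\delta$. Apply (A.10) to a point $x$ that attains $\Delta(z,C(\theta)+\delta)$. It has $|x|=O_p(1)$, so $C(x^*)=\hat C+\delta+o_p(1)$. Lemma A.2(a) removes this discrepancy within $V$ by a move of size $o_p(1)$. Hence

$$|\hat\theta^{\rm sc}-z|\le\Delta(z,C(\theta)+\delta)+o_p(1).$$

By Pythagoras' theorem and (A.9),

$$\begin{aligned}
|\hat\theta^{\rm sc}-\theta|^2&=|\theta_V-\theta|^2+|\hat\theta^{\rm sc}-\theta_V|^2\\
&\le|z-\theta|^2+\Delta^2(z,C(\theta)+\delta)+o_p(1).
\end{aligned}\tag{A.11}$$

For $\delta=0$ the true $\theta$ is feasible, so $\Delta(z,C(\theta))\le|z-\theta|$. With Step 1, this proves (i).

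Under $\mathbb P_\lambda$, Step 1 and Theorem 3.1(ii) give $|z-\theta^B|\to_p0$. The distance $\Delta$ is 1-Lipschitz in $z$, so (A.5) and (A.11) bound the loss by $R_n+\Psi_n(\delta)+o_p(1)$. Theorem 3.1(i) gives the matching lower bound. ∎

### A.5 Proof for the Joint Distribution

The next lemma combines a greedy selection with the classical bound on the number of mutually obtuse vectors (Rankin, 1955), as in the Johnson bound of coding theory.

**Lemma A.3.** *Let $\mathcal M\subset\mathbb R^n$ be closed and nonempty, $z\in\mathbb R^n$, and $\epsilon>0$. There is a list of at most $1+1/\epsilon$ points $x_k\in\mathcal M$ such that*

$$\min_k|x_k-x|^2\le2(1+\epsilon)|z-x|^2\quad\text{for every }x\in\mathcal M.$$

*Proof.* If $z\in\mathcal M$, list $z$ alone. Otherwise translate so that $z=0$. Given $x_1,\dots,x_{k-1}$, consider the closed set of $x\in\mathcal M$ with $|x-x_l|^2\ge2(1+\epsilon)|x|^2$ for all $l<k$. If it is empty, stop: the list has the required property. If not, let $x_k$ be a point of smallest norm in it.

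For $l<k$ we have $0<|x_l|\le|x_k|$, so

$$2\langle x_l,x_k\rangle=|x_l|^2+|x_k|^2-|x_l-x_k|^2\le-2\epsilon|x_l||x_k|.$$

After $k$ steps,

$$0\le\Big|\sum_{l\le k}\frac{x_l}{|x_l|}\Big|^2\le k-\epsilon k(k-1).$$

Thus $k\le1+1/\epsilon$. ∎

*Proof of Theorem 4.2.* We use the Gaussian splitting of Rasines and Young (2023). Draw $Z\sim\mathcal N(0,\sigma^2I_{rT})$ independently of the data, and put

$$Y_1=Y+\eta Z,\qquad Y_2=Y-Z/\eta,\qquad \eta=n^{-1/8}.$$

The two copies are independent, with error variances $\sigma_1^2=(1+\eta^2)\sigma^2$ and $(1+\eta^{-2})\sigma^2$. Let $\hat\theta_1$ and $\hat\theta_2$ be their LS estimators.

**Step 1: the characteristic function.** For $\omega\in\mathbb R^2$ and an observation $e=(i,t)$, define $w_e$ by $w_e'\theta=\omega_1\alpha_i+\omega_2\beta_{j(i,t)}$. The matched pairs of a vector $x$ have characteristic function $\varphi_x(\omega)=(rT)^{-1}\sum_e\exp(\mathrm iw_e'x)$.

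Let $\mathcal E$ contain the observations whose two diagonal entries of $L^-$ sum to at most $a_n=\sqrt{\log n}$. Since $\operatorname{tr}L^-\le Mn$ and degrees are bounded, it omits a fraction of at most $M/a_n$. Define the deconvolution estimate

$$\hat\varphi(\omega)=\frac1{rT}\sum_{e\in\mathcal E}\exp\Big(\mathrm iw_e'\hat\theta_1+\frac{\sigma_1^2}2w_e'L^-w_e\Big).$$

Each retained term is unbiased for $\exp(\mathrm iw_e'\theta)$. The covariance of the terms for $e$ and $\tilde e$ has modulus

$$\big|\exp(\sigma_1^2w_e'L^-w_{\tilde e})-1\big|\le\sigma_1^2\,|w_e'L^-w_{\tilde e}|\exp(\sigma_1^2\,\omega'\omega\,a_n).$$

The average of $|w_e'L^-w_{\tilde e}|$ over pairs is at most $M\omega'\omega\|L^-\|_F/n\le M\omega'\omega\,n^{-1/2}$. So for each $\omega$, $\mathbb E|\hat\varphi(\omega)-\varphi_\theta(\omega)|\to0$ uniformly in $\theta$.

Let $\operatorname{dist}(\varphi,\psi)$ be the integral of $\min(1,|\varphi-\psi|)$ against the standard Gaussian law on $\mathbb R^2$. By dominated convergence, $\mathbb E\operatorname{dist}(\hat\varphi,\varphi_\theta)\le\delta_n$ for a positive sequence $\delta_n\to0$ free of $\theta$.

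**Step 2: the confidence set.** Add $Q_0=I$ to the list of matrices, and put $\hat C_h=\langle\hat\theta_1,Q_h\hat\theta_1\rangle-\sigma_1^2\operatorname{tr}(Q_hL^-)/n$. Let $\mathcal M$ be the compact set of normalized $x$ with

$$\operatorname{dist}(\hat\varphi,\varphi_x)\le\sqrt{\delta_n},\qquad \max_{0\le h\le J}|\langle x,Q_hx\rangle-\hat C_h|\le n^{-1/8}.$$

Markov's inequality and (A.1) give $\mathbb P(\theta\in\mathcal M)\to1$. On this event, every $x\in\mathcal M$ has bounded norm, matches each quadratic form of $\theta$ within $2n^{-1/8}$, and satisfies $\operatorname{dist}(\varphi_x,\varphi_\theta)\le2\sqrt{\delta_n}$.

The laws on $\mathbb R^2$ with second moment at most $M$ form a weakly compact set. On it, $\operatorname{dist}$ is a weakly continuous metric and hence metrizes the weak topology. The integral of a bounded continuous $f$ is therefore uniformly continuous in this metric. Any estimator with values in $\mathcal M$ thus has both consistency properties.

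**Step 3: selection.** Let $z$ be the URE estimator computed from $Y_1$ with variance $\sigma_1^2$. Since $S_1$ is uniformly bounded and $|\hat\theta_1-\hat\theta^{\rm ls}|=O_p(\eta)$, the oracle losses for $Y_1$ and $Y$ differ by $o_p(1)$. Lemma A.1 gives $|z-\theta|^2\le\ell^{\rm ol}+o_p(1)$.

If $\mathcal M$ is empty, return $z$. Otherwise apply Lemma A.3 with $\epsilon=1/\log n$, breaking ties lexicographically. The list depends only on $Y_1$. Let $\tilde\theta$ be its point closest to $\hat\theta_2$. We have

$$|x_k-\hat\theta_2|^2=|x_k-\theta|^2-2\langle x_k-\theta,\hat\theta_2-\theta\rangle+|\hat\theta_2-\theta|^2.$$

Given $Y_1$, on the event $\theta\in\mathcal M$, each cross term has mean zero and variance at most $M\eta^{-2}n^{-1/2}=Mn^{-1/4}$. There are at most $1+\log n$ of them, so they are uniformly $o_p(1)$. Therefore

$$|\tilde\theta-\theta|^2\le\min_k|x_k-\theta|^2+o_p(1)\le2(1+\epsilon)|z-\theta|^2+o_p(1)\le2\,\ell^{\rm ol}+o_p(1).\qquad∎$$
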